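# A Sharp Dimension-Free Convergence Criterion for the Inexact Cayley Transform Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact Cayley transform method solves symmetric inverse eigenvalue problems with root-convergence rate $\beta\in(1,2]$, provided that it starts close enough to a regular solution. In this paper, we replace "close enough" by one inequality that can be checked at the starting point and has no explicit dependence on the order $n$ of the matrices. For distinct eigenvalues and a nonsingular initial Jacobian, the inequality implies that a solution exists and that the method converges to one. For exact inner solves, its leading constant is best possible. Multiple eigenvalues are allowed if there are as many parameters as conditions. We apply the criterion to the Rayleigh–Ritz discretization of the inverse Sturm–Liouville problem with a symmetric, mean-zero $L^2$ potential. For all large $n$, we obtain a convergence radius, and bounds on the numbers of outer and inner iterations, that are independent of $n$. Under a sign condition on the inner residuals, we also improve root convergence to quotient convergence.

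**Keywords.** Inverse eigenvalue problem, Cayley transform, semilocal convergence, mesh independence

**AMS subject classifications.** 65F18, 65F10, 65H10.

## 1 Introduction

Inverse eigenvalue problems occur in pole assignment, in structural design and in the recovery of potentials from spectra; see the survey [5]. When the matrices come from a differential operator, their order $n$ is a discretization parameter, and a convergence theorem should remain useful as $n$ grows. The aim of this paper is to prove such a theorem for the inexact Cayley transform method.

We begin with the notation. Let $A_0,\dots,A_N$ be real symmetric $n$-by-$n$ matrices. For $\mathbf c\in\mathbb R^N$, put
$$A(\mathbf c)=A_0+A'(\mathbf c),\qquad A'(\mathbf c)=\sum_{j=1}^N c_jA_j,$$
and let $\boldsymbol\lambda(\mathbf c)$ be the vector of eigenvalues of $A(\mathbf c)$ in increasing order. Given $\lambda_1^*\le\dots\le\lambda_n^*$, not all equal, the inverse eigenvalue problem (IEP) is to find $\mathbf c$ with $\boldsymbol\lambda(\mathbf c)=\boldsymbol\lambda^*$. As in [8], an eigenvalue of multiplicity $m$ counts as $m(m+1)/2$ conditions. We assume throughout that $N$ is the total number of conditions. Thus $N=n$ when the $\lambda_i^*$ are distinct.

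The Cayley transform method is Method III of Friedland, Nocedal and Overton [8]. Bai, Chan and Morini [3] showed that its Jacobian equations may be solved inexactly. Their Theorems 1 and 2 assume distinct eigenvalues and a solution $\mathbf c^*$ with nonsingular Jacobian. They give convergence with root rate at least $\beta$ when $\|\mathbf c^0-\mathbf c^*\|_2\le\delta$. The radius in [3, Equation (45)] depends on the unknown solution and satisfies $\delta\le\tau_0^{-4}n^{-2}$, where $\tau_0$ is a Lipschitz constant of the eigenvectors.

Later work has treated multiple eigenvalues [1, 17], removed the Jacobian equations [16], and raised the root rate to three [18]. Globalized versions appear in [12] and, for singular values, in [20]. The convergence rates in these papers rest on nonsingularity at a solution or at an accumulation point. There are also fixed-point conditions for solvability [9, 19], but they do not concern the Cayley iteration. To our knowledge, no test at the starting point with constants independent of $n$ has been given for this iteration.

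In this paper, we give such a test. For distinct eigenvalues, let $\mathbf p_i$ be the orthonormal eigenvectors of $A(\mathbf c^0)$, and assume that the Jacobian $J_0=[\mathbf p_i^TA_j\mathbf p_i]$ is nonsingular. Put
$$\kappa_0=\max_i\big\|[A_1\mathbf p_i,\dots,A_n\mathbf p_i]J_0^{-1}\big\|_2,\qquad \sigma=\Big(\sum_{i\ne j}(\lambda_i^*-\lambda_j^*)^{-2}\Big)^{1/2}.$$
If the relative residuals of the inner solves are at most $\eta<1$, the Euclidean form of the test is
$$4\sigma(\kappa_0+2)^2\,\|\boldsymbol\lambda(\mathbf c^0)-\boldsymbol\lambda^*\|_2<\Big(\frac{1-\eta}{1+\eta}\Big)^2. \tag{1}$$
It implies solvability and convergence (Theorem 1), and it leads to a strengthening of both theorems of [3] (Corollary 1). For $\eta=0$, neither the constant $4$ nor the exponent of $\kappa_0+2$ can be lowered (Example 1).

The numbers $\kappa_0$ and $\sigma$ may grow with $n$ in a given family of problems. We prove that they stay bounded for Hald's discretization [10] of the inverse Sturm–Liouville problem, near any symmetric mean-zero $L^2$ potential. This gives a mesh-independence theorem in the spirit of [2] (Theorem 4).

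We also sharpen the rate. Chan, Bai and Morini [4] questioned whether the parameters $\mathbf c^k$ converge with the expected order in the quotient sense. We show that they do if one linear functional of each inner residual is nonnegative (Theorem 2), and that this can fail otherwise.

We remark that the scalar recurrence in our proof is of Kantorovich type [13], and that a factor like the right side of (1) occurs in the theorem of Ferreira and Svaiter [7] on inexact Newton methods. Those results do not apply directly, since the Cayley method evaluates neither $\boldsymbol\lambda(\mathbf c^k)$ nor its derivative for $k\ge1$. The new ingredient is an estimate of the Cayley step in the largest column length of a matrix. As in [3], we assume exact arithmetic. We do not treat the overdetermined problem of [1, 17], which has multiple eigenvalues and only $n$ parameters.

The plan of the paper is as follows. We describe the exact method in §2 and the inexact one in §3. The convergence analysis is in §4. In §5, we prove sharpness and mesh independence.

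## 2 The Cayley Transform Method

Let $\Lambda_*=\operatorname{diag}(\lambda_1^*,\dots,\lambda_n^*)$. For a matrix $M$, let $\Pi(M)$ keep the entries $M_{ij}$ with $\lambda_i^*=\lambda_j^*$ and set the others to zero. For distinct eigenvalues, $\Pi(M)$ is the diagonal part of $M$. The symmetric matrices fixed by $\Pi$ form a space $\mathcal B$ of dimension $N$.

We seek $\mathbf c$ and an orthogonal $P$ with $P^TA(\mathbf c)P=\Lambda_*$. Given approximations $\mathbf c^k$ and $P_k$, define
$$F_k=P_k^TA(\mathbf c^k)P_k-\Lambda_*,\qquad J_k\mathbf v=\Pi\big(P_k^TA'(\mathbf v)P_k\big).$$
The approximate Jacobian $J_k$ maps $\mathbb R^N$ to $\mathcal B$. Linearization gives
$$P_k^TA(\mathbf c^{k+1})P_k=\Lambda_*+Y_k\Lambda_*-\Lambda_*Y_k$$
with $Y_k$ skew-symmetric. The entries kept by $\Pi$ determine $\mathbf c^{k+1}$, and the others determine $Y_k$.

**Algorithm I: Cayley Transform Method**

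1. *Given $\mathbf c^0$, compute an orthogonal $P_0$ with $P_0^TA(\mathbf c^0)P_0=\operatorname{diag}(\boldsymbol\lambda(\mathbf c^0))$.*
2. *For $k=0,1,2,\dots$, do:*

   (a) *Solve $J_k(\mathbf c^{k+1}-\mathbf c^k)=-\Pi(F_k)$.*

   (b) *Put $H_k=P_k^TA(\mathbf c^{k+1})P_k$ and $G_k=H_k-\Pi(H_k)$. Form $Y_k$ with $\Pi(Y_k)=0$ and*
   $$[Y_k]_{ij}=\frac{[G_k]_{ij}}{\lambda_j^*-\lambda_i^*},\qquad \lambda_i^*\ne\lambda_j^*. \tag{2}$$

   (c) *Set $P_{k+1}=P_kU_k$, where $U_k=(I+\frac12Y_k)(I-\frac12Y_k)^{-1}$.*

## 3 The Inexact Cayley Transform Method

We first choose the norms. Fix $p\in[1,\infty]$ and let $\mathbf e_j$ be the $j$th unit vector. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms and the matrix norms they induce, and $\|\cdot\|_F$ for the Frobenius norm. Define
$$\|M\|_c=\max_j\|M\mathbf e_j\|_2,\qquad 
\|M\|=\max\Big\{\|M\|_c,\ \big\|\big(\|\Pi(M)\mathbf e_j\|_2\big)_{j=1}^n\big\|_p\Big\}.$$
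For a diagonal matrix, $\|M\|$ is the $p$-norm of its diagonal. Neither norm increases when entries are set to zero. Moreover,
$$\|M\mathbf x\|_2\le\|M\|_c\|\mathbf x\|_1,\qquad \|XMZ\|_c\le\|X\|_2\|M\|_c\|Z\|_1. \tag{3}$$

**Algorithm II: Inexact Cayley Transform Method**

*Proceed as in Algorithm I, with Step 2(a) replaced by the following.*

(a′) *Choose a forcing term $\eta_k\ge0$ and find $\mathbf c^{k+1}$ such that*
$$J_k(\mathbf c^{k+1}-\mathbf c^k)=-\Pi(F_k)+R_k,\qquad \|R_k\|\le\eta_k\|\Pi(F_k)\|. \tag{4}$$

The test in (4) is the relative residual test of [6]. For distinct eigenvalues and $p=2$, the choice
$$\eta_k=\|\Pi(F_k)\|^{\beta-1}/\|\boldsymbol\lambda^*\|_2^{\beta} \tag{5}$$
gives exactly the algorithm of [3].

The analysis uses three quantities. The residual is $\varepsilon_k=\|F_k\|$, so that $\varepsilon_0=\|\boldsymbol\lambda(\mathbf c^0)-\boldsymbol\lambda^*\|_p$. The separation of the spectrum is measured by
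$$\sigma=\|(s_1,\dots,s_n)\|_p,\qquad s_j=\Big(\sum_{i:\,\lambda_i^*\ne\lambda_j^*}(\lambda_i^*-\lambda_j^*)^{-2}\Big)^{1/2}.$$
When $J_k$ is nonsingular, its conditioning is measured by
$$\kappa_k=\max_{\mathbf v\ne\mathbf 0}\frac{\|A'(\mathbf v)P_k\|_c}{\|J_k\mathbf v\|}.$$
For distinct eigenvalues and $p=2$, these agree with the quantities in (1). For distinct eigenvalues and $p=\infty$, we have $\sigma\le\pi/(\sqrt3\,d)$ for every $n$, where $d$ is the smallest gap between them.

## 4 Convergence Analysis

### 4.1 Preliminary Lemmas

In the first two lemmas, $G$ is a symmetric matrix with $\Pi(G)=0$, and $y=\|G\|_c$ satisfies $\sigma y<2$. The skew-symmetric matrix $Y$ is obtained from $G$ by (2), so $Y\Lambda_*-\Lambda_*Y=G$. We put
$$T=(I-\tfrac12Y)^{-1},\qquad U=(I+\tfrac12Y)T,\qquad V=U-I=TY,\qquad t=\frac{y}{1-\sigma y/2}.$$

**Lemma 1** *We have $\|V\|_2\le\sigma y$, $\|U\|_1\le1+\sigma t$ and $y\|T\|_1\le t$. For every matrix $X$ and every orthogonal $Z$,*
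$$\|ZXV\|\le\sigma t\|X\|_c,\qquad \|V^TX\|\le\sigma y\|X\|_c. \tag{6}$$

**Proof:** By (2) and the Cauchy–Schwarz inequality, $\|Y\mathbf e_j\|_1\le s_jy$. Hence $\|Y\|_1\le\sigma y$. Since $Y$ is skew-symmetric, we also have $\|Y\|_2\le\|Y\|_1$ and $\|T\|_2\le1$. Thus $\|V\|_2\le\sigma y$.

The Neumann series gives $\|T\|_1\le(1-\sigma y/2)^{-1}$. Therefore $y\|T\|_1\le t$ and $\|V\mathbf e_j\|_1\le s_jt$, and so $\|U\|_1\le1+\sigma t$. By (3), the $j$th column of $ZXV$ has length at most $s_jt\|X\|_c$. This proves the first inequality in (6).

For the second, fix $j$ and let $\mathcal I=\{l:\lambda_l^*=\lambda_j^*\}$. Let $Y_{\mathcal I}$ and $V_{\mathcal I}$ consist of the columns indexed by $\mathcal I$. Since $G$ is symmetric, its rows have length at most $y$. Hence
$$\|V_{\mathcal I}\|_2^2\le\|Y_{\mathcal I}\|_F^2=\sum_{i\notin\mathcal I}\frac{\sum_{l\in\mathcal I}G_{il}^2}{(\lambda_j^*-\lambda_i^*)^2}\le s_j^2y^2.$$
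The $j$th column of $\Pi(V^TX)$ therefore has length $\|V_{\mathcal I}^TX\mathbf e_j\|_2\le s_jy\|X\|_c$. Also $\|V^TX\|_c\le\|V\|_2\|X\|_c\le\sigma y\|X\|_c$. □

**Lemma 2** *For every symmetric matrix $M$,*
$$\|U^TMU-M\|\le2\sigma t\|M\|_c. \tag{7}$$
*Moreover,*
$$\|U^T(\Lambda_*+G)U-\Lambda_*\|\le\sigma ty. \tag{8}$$

**Proof:** Since $U^TMU-M=U^TMV+V^TM$ and $y\le t$, (7) follows from (6).

To prove (8), we use $U=(I+\frac12Y)T$ and $I=(I-\frac12Y)T$ to get
$$U^T\Lambda_*U-\Lambda_*=T^T\big[(I-\tfrac12Y)\Lambda_*(I+\tfrac12Y)-(I+\tfrac12Y)\Lambda_*(I-\tfrac12Y)\big]T=-T^TGT.$$
As $U-T=\frac12V$, it follows that
$$U^T(\Lambda_*+G)U-\Lambda_*=U^TGU-T^TGT=\tfrac12\big(U^TGV+V^TGT\big).$$
Now apply (6), noting that $\|GT\|_c\le y\|T\|_1\le t$. □

Next we estimate one step of Algorithm II. We write $y_k$ and $t_k$ for the numbers $y$ and $t$ belonging to $G_k$.

**Lemma 3** *Let $\eta_k\le\eta<1$, let $J_k$ be nonsingular, and let $K\ge\kappa_k+2$. Suppose that $a=\sigma K^2(1+\eta)\varepsilon_k\le\frac14$. Then $y_k\le t_k\le K(1+\eta)\varepsilon_k$, and*
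$$\varepsilon_{k+1}\le\big(\eta_k+(1+\eta)a\big)\varepsilon_k, \tag{9}$$
$$\|J_{k+1}\mathbf v-J_k\mathbf v\|\le2a\|J_k\mathbf v\|\quad\text{for all }\mathbf v. \tag{10}$$
*Furthermore, $J_{k+1}$ is nonsingular and $\kappa_{k+1}+2\le K/(1-2a)$.*

**Proof:** Put $u=(1+\eta)\varepsilon_k$. By (4), $\|J_k(\mathbf c^{k+1}-\mathbf c^k)\|\le u$ and $2\|R_k\|\le u$. The matrix $G_k$ is obtained from $F_k+P_k^TA'(\mathbf c^{k+1}-\mathbf c^k)P_k$ by setting entries to zero. Hence
$$y_k\le\varepsilon_k+\kappa_ku\le(K-1)u.$$
It follows that $\sigma y_k/2\le a(K-1)/(2K^2)\le1/K$. So Lemmas 1 and 2 apply, and $t_k\le Ku$.

By (4), $H_k=\Lambda_*+R_k+G_k$. Therefore
$$F_{k+1}=R_k+\big(U_k^TR_kU_k-R_k\big)+\big(U_k^T(\Lambda_*+G_k)U_k-\Lambda_*\big),$$
and Lemma 2 gives
$$\varepsilon_{k+1}\le\|R_k\|+\sigma t_k\big(2\|R_k\|+y_k\big). \tag{11}$$
The right side is at most $\eta_k\varepsilon_k+\sigma K^2u^2$. This is (9).

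Now let $M=P_k^TA'(\mathbf v)P_k$. Then $\|M\|_c\le\kappa_k\|J_k\mathbf v\|$ and $J_{k+1}\mathbf v-J_k\mathbf v=\Pi(U_k^TMU_k-M)$. Since $\sigma t_k\kappa_k\le a$, (10) follows from (7). In particular, $\|J_{k+1}\mathbf v\|\ge(1-2a)\|J_k\mathbf v\|$, so $J_{k+1}$ is nonsingular.

Finally, by (3) and Lemma 1,
$$\|A'(\mathbf v)P_{k+1}\|_c\le(1+\sigma t_k)\kappa_k\|J_k\mathbf v\|\le(\kappa_k+a)\|J_k\mathbf v\|.$$
Hence $\kappa_{k+1}\le(\kappa_k+a)/(1-2a)$, and $\kappa_{k+1}+2\le(\kappa_k+2-3a)/(1-2a)\le K/(1-2a)$. □

### 4.2 Convergence of Algorithm II

The following is our main result. It does not assume that the IEP has a solution.

**Theorem 1** *Let $0\le\eta<1$. Suppose that $J_0$ is nonsingular and that*
$$\alpha\equiv4\sigma(\kappa_0+2)^2\varepsilon_0\Big(\frac{1+\eta}{1-\eta}\Big)^2<1. \tag{12}$$
*Then, for any forcing terms $\eta_k\in[0,\eta]$, every $J_k$ is nonsingular, and $(\mathbf c^k,P_k)$ converges to a pair $(\mathbf c^*,P_*)$ with $P_*^TA(\mathbf c^*)P_*=\Lambda_*$. With $\gamma=\sigma(1+\eta)^2(\kappa_0+2)^2/(1-\alpha)$, we have for all $k\ge0$ and all $\mathbf v$,*
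$$\varepsilon_{k+1}\le\min\Big\{\frac{(1+\eta)^2}{4}\,\varepsilon_k,\ \ \eta_k\varepsilon_k+\gamma\varepsilon_k^2\Big\}, \tag{13}$$
$$\sqrt{1-\alpha}\,\|J_0\mathbf v\|\le\|J_k\mathbf v\|\le\frac{\|J_0\mathbf v\|}{\sqrt{1-\alpha}}, \tag{14}$$
$$\|J_0(\mathbf c^k-\mathbf c^*)\|\le\frac{2\varepsilon_k}{(1-\eta)\sqrt{1-\alpha}}. \tag{15}$$

**Proof:** Put $K_0=\kappa_0+2$ and define
$$a_k=\sigma K_k^2(1+\eta)\varepsilon_k,\qquad K_{k+1}=\frac{K_k}{1-2a_k},\qquad 
\Delta_k=\frac1{K_k^2}-4\sigma\Big(\frac{1+\eta}{1-\eta}\Big)^2\varepsilon_k.$$
Then $\Delta_0=(1-\alpha)/K_0^2>0$. We show by induction that $J_k$ is nonsingular, that $\kappa_k+2\le K_k$, and that $\Delta_k\ge\Delta_0$.

Assume these statements for $k$. Since $\Delta_k>0$,
$$(1+\eta)a_k<\tfrac14(1-\eta)^2. \tag{16}$$
In particular, $a_k<\frac14$ and $2a_k<1-\eta$. Lemma 3 then gives the first two statements for $k+1$. For the third, (9) yields
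$$\begin{aligned}
K_k^2(\Delta_{k+1}-\Delta_k)&\ge(1-2a_k)^2-1+\frac{4(1+\eta)a_k}{(1-\eta)^2}\big(1-\eta-(1+\eta)a_k\big)\\
&=\frac{8\eta a_k}{(1-\eta)^2}\,(1-\eta-2a_k)\ \ge\ 0.
\end{aligned}$$
This completes the induction. Since $K_k^{-2}\ge\Delta_k\ge\Delta_0$, we obtain
$$K_k\le K_0/\sqrt{1-\alpha}. \tag{17}$$

The first bound in (13) follows from (9) and (16), because $\eta+\frac14(1-\eta)^2=\frac14(1+\eta)^2$. The second follows from (9) and (17). Next, by (17),
$$\prod_{l<k}(1-2a_l)=K_0/K_k\ge\sqrt{1-\alpha}.$$
Together with (10) and $1+2a_l\le(1-2a_l)^{-1}$, this proves (14).

By (4) and (14), $\|J_0(\mathbf c^{l+1}-\mathbf c^l)\|\le(1+\eta)\varepsilon_l/\sqrt{1-\alpha}$. By (13),
$$(1+\eta)\sum_{l\ge k}\varepsilon_l\le\frac{4(1+\eta)\varepsilon_k}{(1-\eta)(3+\eta)}\le\frac{2\varepsilon_k}{1-\eta}.$$
So $\mathbf c^k$ converges and (15) holds. By Lemmas 1 and 3, $\|P_{k+1}-P_k\|_2\le\sigma K_k(1+\eta)\varepsilon_k$. These numbers are summable, so $P_k$ converges to an orthogonal matrix $P_*$. Since $F_k\to0$, the limits satisfy $P_*^TA(\mathbf c^*)P_*=\Lambda_*$. □

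### 4.3 Convergence Rate of Algorithm II

We use root and quotient convergence in the sense of [13, Chap. 9]. The constant in part (ii) below may depend on $n$.

**Theorem 2** *Under the conditions of Theorem 1, suppose that $\eta_k\le\nu\varepsilon_k^{\beta-1}$ for some $\nu>0$ and $\beta\in(1,2]$.*

(i) *For all $k$, $\varepsilon_{k+1}\le\omega\varepsilon_k^\beta$, where $\omega=\nu+\gamma\varepsilon_0^{2-\beta}$. The root-convergence rate of $\{\mathbf c^k\}$ is at least $\beta$.*

(ii) *If also $\operatorname{tr}(\Lambda_*R_k)\ge0$ for all $k$, then $\|\mathbf c^{k+1}-\mathbf c^*\|_2=O(\|\mathbf c^k-\mathbf c^*\|_2^\beta)$ as $k\to\infty$.*

**Proof:** (i) The inequality follows from (13). It says that $z_k=\omega^{1/(\beta-1)}\varepsilon_k$ satisfies $z_{k+1}\le z_k^\beta$. By the first bound in (13), $z_l\le\frac12$ for some $l$. Then
$$z_k\le2^{-\beta^{k-l}},\qquad k\ge l, \tag{18}$$
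and (15) gives the root rate.

(ii) Put $\mathbf d^k=\mathbf c^k-\mathbf c^*$, $W_k=P_k^TA(\mathbf c^*)P_k-\Lambda_*$ and $Z_k=P_*^TP_k$. Then $W_k\to0$, $Z_k\to I$, and
$$Z_kW_k=\Lambda_*Z_k-Z_k\Lambda_*.$$
This identity shows that $Z_k-\Pi(Z_k)=O(\|W_k\|)$ and $\Pi(Z_kW_k)=0$. Hence
$$\Pi(Z_k)\Pi(W_k)=-\Pi\big((Z_k-\Pi(Z_k))W_k\big)=O(\|W_k\|^2),$$
and so $\Pi(W_k)=O(\|W_k\|^2)$.

From $H_k=\Lambda_*+W_k+P_k^TA'(\mathbf d^{k+1})P_k$, we get
$$R_k=\Pi(W_k)+J_k\mathbf d^{k+1},\qquad y_k=O(\|W_k\|+\|\mathbf d^{k+1}\|_2). \tag{19}$$
Putting these into (11) gives
$$\varepsilon_{k+1}=O(\|\mathbf d^{k+1}\|_2+\|W_k\|^2). \tag{20}$$

The matrices $\Lambda_*+W_k$ and $\Lambda_*$ have the same Frobenius norm. Therefore $\operatorname{tr}(\Lambda_*W_k)=-\frac12\|W_k\|_F^2$, and (19) yields
$$\operatorname{tr}\big(\Lambda_*\,J_k\mathbf d^{k+1}\big)=\operatorname{tr}(\Lambda_*R_k)+\tfrac12\|W_k\|_F^2\ge\tfrac12\|W_k\|_F^2.$$
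Thus $\|W_k\|^2=O(\|\mathbf d^{k+1}\|_2)$. By (20), $\varepsilon_k=O(\|\mathbf d^k\|_2)$. Finally, (15) and part (i) give
$$\|\mathbf d^{k+1}\|_2=O(\varepsilon_{k+1})=O(\varepsilon_k^\beta)=O(\|\mathbf d^k\|_2^\beta).\qquad\square$$

The sign condition holds trivially for Algorithm I. It is also easy to enforce in Algorithm II. For distinct eigenvalues and $p=2$, regard $J_k$ as a matrix and $R_k$ as a vector $\mathbf r$. Adding a suitable multiple of $J_k^T\boldsymbol\lambda^*$ to $\mathbf c^{k+1}$ makes $\mathbf r$ orthogonal to $\boldsymbol\lambda^*$. This changes $\mathbf r$ by at most $\operatorname{cond}_2(J_k)\|\mathbf r\|_2$, so the inner tolerance need only be reduced by a bounded factor.

We now specialize to the algorithm of [3].

**Corollary 1** *Let the $\lambda_i^*$ be distinct, let $p=2$, and let $\eta_k$ be given by (5) with $\beta\in(1,2]$. Suppose that $J_0$ is nonsingular, that $\eta\equiv\varepsilon_0^{\beta-1}/\|\boldsymbol\lambda^*\|_2^\beta<1$, and that (1) holds. Then Theorems 1 and 2 apply. These hypotheses hold for all $\mathbf c^0$ near a solution with nonsingular Jacobian, and the iterates then converge to that solution.*

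**Proof:** The induction in Theorem 1 gives $\varepsilon_k\le\varepsilon_0$ before step $k$ is taken. Hence $\eta_k\le\eta$. Also $\eta_k\le\nu\varepsilon_k^{\beta-1}$ with $\nu=\|\boldsymbol\lambda^*\|_2^{-\beta}$.

As $\mathbf c^0$ tends to a solution with nonsingular Jacobian, $\|J_0^{-1}\|_2$ and $\kappa_0$ stay bounded, while $\varepsilon_0$ and $\eta$ tend to zero. So (1) holds. By (15), the limit is a solution within $O(\varepsilon_0)$ of $\mathbf c^0$. The given solution is isolated by the inverse function theorem, so it is the limit. □

We close this section by bounding the total inner work.

**Theorem 3** *Under the conditions of Theorem 1, let $\eta>0$ and $\eta_k=\min\{\eta,\nu\varepsilon_k^{\beta-1}\}$, with $\nu>0$ and $\beta\in(1,2]$. Suppose that the inner solver, started at $\mathbf c^k$, has residual at most $L\theta^l\|\Pi(F_k)\|$ after $l$ iterations, where $L\ge1$ and $0<\theta<1$. Then, as $\varepsilon\to0$, the accuracy $\varepsilon_k\le\varepsilon$ is reached within $O(\log\log(1/\varepsilon))$ outer iterations and a total of at most*
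$$\frac{\beta\log(1/\varepsilon)}{\log(1/\theta)}+O(\log\log(1/\varepsilon))$$
*inner iterations. The implied constants depend only on $\eta,\nu,\beta,L,\theta$ and on upper bounds for $\gamma$ and $\varepsilon_0$.*

**Proof:** Let $m$ be the first index with $\varepsilon_m\le\varepsilon$. We may assume $m\ge1$. By (13) and (18), $m=O(\log\log(1/\varepsilon))$. Step $k$ needs at most $1+\log(L/\eta_k)/\log(1/\theta)$ inner iterations.

By (13), $\varepsilon_{k+1}\le\Gamma\eta_k\varepsilon_k$, where $\Gamma=1+\gamma\max\{\varepsilon_0/\eta,\ \varepsilon_0^{2-\beta}/\nu\}$. Since $\varepsilon_{m-1}>\varepsilon$, telescoping gives
$$\sum_{k\le m-2}\log(1/\eta_k)\le\log(\varepsilon_0/\varepsilon)+m\log\Gamma.$$
For the same reason, $\log(1/\eta_{m-1})\le(\beta-1)\log(1/\varepsilon)+O(1)$. Adding these bounds proves the claim. □

## 5 Examples

In this section, we treat two problems analytically. The first shows the limits of Theorems 1 and 2. The second is the inverse Sturm–Liouville problem.

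**Example 1.** Let $\boldsymbol\lambda^*=(-1,1)^T$ and
$$A(\mathbf c)=\begin{pmatrix}c_1-c_2&b\\ b&c_1+c_2\end{pmatrix},\qquad 
P(\vartheta)=\begin{pmatrix}\cos\frac\vartheta2&\sin\frac\vartheta2\\ -\sin\frac\vartheta2&\cos\frac\vartheta2\end{pmatrix}.$$
The matrix $P(\vartheta)^TA(\mathbf c)P(\vartheta)$ has diagonal entries $c_1\mp\xi$ and off-diagonal entry $\zeta$, where
$$\xi=c_2\cos\vartheta+b\sin\vartheta,\qquad \zeta=-c_2\sin\vartheta+b\cos\vartheta.$$
The Cayley step replaces $\vartheta$ by $\vartheta+4\arctan(\zeta/4)$.

*(a) The criterion is sharp.* For small $u>0$, take $b=1+u^3$ and $\mathbf c^0=(0,u)^T$. The two eigenvalues of $A(\mathbf c)$ always differ by at least $2b>2$, so the IEP has no solution.

Here $P_0=P(\vartheta)$ with $\tan\vartheta=b/u$. The matrix $P_0^TA'(\mathbf v)P_0$ has diagonal entries $v_1\mp v_2\cos\vartheta$ and off-diagonal entry $-v_2\sin\vartheta$. Thus $J_0$ is nonsingular and $\|J_0\mathbf v\|\ge2^{1/p}|v_2|\cos\vartheta$. It follows that
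$$\kappa_0\le1+2^{-1/p}\,\frac bu,\qquad \sigma=\frac{2^{1/p}}2,\qquad 
\varepsilon_0=2^{1/p}\big(\sqrt{u^2+b^2}-1\big)=2^{1/p}\Big(\frac{u^2}2+O(u^3)\Big).$$
Consequently,
$$4\sigma(\kappa_0+2)^2\varepsilon_0\le1+O(u).$$
So for $\eta=0$ and every $p$, Theorem 1 becomes false if the constant $4$ in (12) is decreased. Since $\sigma(\kappa_0+2)^r\varepsilon_0\to0$ for every $r<2$, the exponent cannot be decreased either, whatever constant is used. No other algorithm could do better on these problems, because they are unsolvable.

*(b) The sign condition cannot be dropped.* Take $p=2$, $b=1/\sqrt2$ and $\mathbf c^*=(0,b)^T$. Use the forcing terms (5), and put $\psi=\vartheta-\pi/4$. At $\mathbf c=\mathbf c^*+(0,h)^T$, we have
$$\xi=\cos\psi+h\cos\vartheta,\qquad \zeta=-\sin\psi-h\sin\vartheta.$$

From a small $\psi\ne0$, an exact step gives $h=(1-\cos\psi)/\cos\vartheta\ne0$. The new angle is $\psi'=-\psi^2/2+O(\psi^3)\neq0$, and the new value of $\xi-1$ is $\psi^2/2+O(\psi^3)$. The next inner tolerance is therefore
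$$|\xi-1|^\beta\ge\tfrac14\psi^4(1+O(\psi)).$$
Choosing $\mathbf c^*$ itself as the next iterate leaves the residual
$$\sqrt2\,(1-\cos\psi')=\tfrac{\sqrt2}8\psi^4(1+O(\psi)),$$
so this choice is admissible. It produces the angle
$$\psi'-4\arctan\big(\tfrac14\sin\psi'\big)=\tfrac3{16}\psi'^3+O(\psi'^5)\ne0.$$
Start from a small $h\ne0$ and alternate the two kinds of step. Then $\mathbf c^{2k}=\mathbf c^*\ne\mathbf c^{2k+1}$ for all $k\ge1$. This run obeys the stopping test of [3], but it has no quotient order, not even a linear one.

**Example 2.** Consider the Sturm–Liouville problem
$$-g''+q(x)g=\mu g,\qquad g(0)=g(\pi)=0,$$
where $q\in L^2(0,\pi)$ is real, has mean zero, and satisfies $q(\pi-x)=q(x)$. Let $\mu_1<\mu_2<\cdots$ be the eigenvalues and $g_i$ the normalized eigenfunctions.

We identify $\mathbf v\in\ell^2$ with the function $v(x)=\sum_{j\ge1}2v_j\cos2jx$, and we extend finite vectors by zeros. Let $\mathbf q$ correspond to $q$, and let $\mathbf q^n$ consist of its first $n$ entries. With $\phi_l=\sqrt{2/\pi}\,\sin lx$, Hald's discretization [10] is
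$$A_0=\operatorname{diag}(1,4,\dots,n^2),\qquad [A'(\mathbf v)]_{il}=\int_0^\pi v\,\phi_i\phi_l\,dx,\qquad 1\le i,l\le n.$$
We prescribe the eigenvalues of the differential problem itself, that is, $\lambda_i^*=\mu_i$ for $i\le n$.

We need one result from inverse spectral theory [14, Chaps. 2–3]: *if $v\in L^2(0,\pi)$ is symmetric, has mean zero, and is orthogonal to every $g_i^2$, then $v=0$.*

**Theorem 4** *Let $q$ be as above, let $p=2$, and fix $\eta\in(0,1)$. There exist $\delta>0$ and $n_0$, depending only on $q$ and $\eta$, such that the following hold whenever $n\ge n_0$ and $\|\mathbf c^0-\mathbf q^n\|_2\le\delta$.*

(i) *The hypotheses of Theorem 1 hold with $\alpha\le\frac12$.*

(ii) *The limit $\mathbf c^*$ satisfies $\|\mathbf c^*-\mathbf q\|_2\to0$ as $n\to\infty$, uniformly in $\mathbf c^0$.*

(iii) *Use the forcing terms of Theorem 3 with $\nu$ and $\beta$ fixed, and solve (4) by conjugate gradients on the normal equations. Then $\|\mathbf c^k-\mathbf c^*\|_2\le\varepsilon$ is reached within $O(\log\log(1/\varepsilon))$ outer iterations and $O(\log(1/\varepsilon))$ inner iterations in total, with constants independent of $n$.*

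**Proof:** Put $r=\|\mathbf q\|_2+1$. The constants $C_1,C_2,\dots$ depend only on $q$. We have $[A'(\mathbf v)]_{ii}=-v_i$, and Bessel's inequality gives $\|A'(\mathbf v)\|_c\le2\|\mathbf v\|_2$. The same facts hold for the infinite matrix. For an orthogonal $P$, let $J(P)\mathbf v$ be the diagonal of $P^TA'(\mathbf v)P$.

*Step 1: Bounds that are uniform in $n$.* Let $\|\mathbf c\|_2\le r$, and let $\mathbf u$ be a unit eigenvector of $A(\mathbf c)$ with eigenvalue $\lambda$. By (3), $\|(A_0-\lambda I)\mathbf u\|_2\le2r\|\mathbf u\|_1$. Choose $i\le n$ with $i^2$ closest to $\lambda$, so that $|l^2-\lambda|\ge\frac12|l-i|$ for all $l\le n$. With $m=\lceil128r^2\rceil$, the Cauchy–Schwarz inequality gives
$$\|\mathbf u\|_1\le\sqrt{2m+1}+\sqrt{8/m}\cdot2r\|\mathbf u\|_1\le\sqrt{2m+1}+\tfrac12\|\mathbf u\|_1.$$
Hence $\|\mathbf u\|_1\le C_1$.

By Rellich's theorem [11, Chap. II], the function $\tau\mapsto\boldsymbol\lambda(\mathbf c+\tau\mathbf v)$ is continuous and piecewise analytic. Its derivative is $J(P)\mathbf v$ for a suitable ordered orthonormal eigenbasis $P$ of $A(\mathbf c+\tau\mathbf v)$. Integrating from $\mathbf 0$ to $\mathbf c$, we get
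$$|\lambda_i(\mathbf c)-i^2|\le2rC_1. \tag{21}$$

Now let $\mathbf u$ belong to $\lambda_i(\mathbf c)$, with $u_i\ge0$. Then $\|(A_0-i^2I)\mathbf u\|_2\le4rC_1$. Since $|l^2-i^2|\ge i|l-i|$,
$$\sum_{|l-i|>m}|u_l|\le\frac{4rC_1}{i}\Big(\sum_{|j|>m}j^{-2}\Big)^{1/2}\qquad\text{for every integer }m\ge0. \tag{22}$$
Taking $m=0$ and using $1-u_i\le\sum_{l\ne i}|u_l|$, we obtain $\|\mathbf u-\mathbf e_i\|_1\le C_2/i$. Thus, for every ordered orthonormal eigenbasis $P$ of $A(\mathbf c)$,
$$\big|[J(P)\mathbf v]_i+v_i\big|=\big|(\mathbf u+\mathbf e_i)^TA'(\mathbf v)(\mathbf u-\mathbf e_i)\big|\le\frac{4C_2}{i}\|\mathbf v\|_2. \tag{23}$$
In particular, $\|J(P)\|_2\le C_3$. Integrating along segments, we find for $\|\mathbf c\|_2,\|\tilde{\mathbf c}\|_2\le r$ that
$$\|\boldsymbol\lambda(\mathbf c)-\boldsymbol\lambda(\tilde{\mathbf c})\|_2\le C_3\|\mathbf c-\tilde{\mathbf c}\|_2,\qquad 
|\lambda_i(\mathbf c)-i^2+c_i|\le4rC_2/i. \tag{24}$$

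*Step 2: The data.* The matrix $A(\mathbf q^n)$ is the Rayleigh–Ritz matrix of $q$ on the span of $\phi_1,\dots,\phi_n$. By the min–max principle, $\lambda_i(\mathbf q^n)\to\mu_i$ for each $i$. The second bound in (24) and its limit give $|\lambda_i(\mathbf q^n)-\mu_i|\le8rC_2/i$. By dominated convergence,
$$\|\boldsymbol\lambda(\mathbf q^n)-\boldsymbol\lambda^*\|_2\to0. \tag{25}$$
Also $|\mu_i-i^2|\le2rC_1$ by (21). Since the $\mu_i$ are distinct, it follows that $|\mu_i-\mu_l|\ge|i^2-l^2|/C_4$ for all $i,l$. Hence $\sigma\le C_5$ for all $n$.

*Step 3: The Jacobian.* Let $n\to\infty$ along any sequence. Take $\mathbf c^{(n)}\in\mathbb R^n$ with $\|\mathbf c^{(n)}-\mathbf q^n\|_2\to0$, and let $P^{(n)}$ be ordered orthonormal eigenbases of $A(\mathbf c^{(n)})$.

Fix $i$. By (24), $\lambda_i(\mathbf c^{(n)})\to\mu_i$. By (22), the $i$th columns of the $P^{(n)}$ form a relatively compact set in $\ell^1$. If $\mathbf u$ is a limit point, we may pass to the limit in each row of the eigenvalue equation by (3). We find that $(l^2u_l)\in\ell^2$ and that $\sum_lu_l\phi_l$ is a normalized eigenfunction for $\mu_i$. So this function is $\pm g_i$. Therefore the $i$th row of $J(P^{(n)})$ converges in $\ell^2$ to the $i$th row of the operator
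$$\mathcal J\mathbf v=\Big(\int_0^\pi v\,g_i^2\,dx\Big)_{i\ge1}.$$

Extend $J(P^{(n)})$ to $\ell^2$ by $-I$ on the remaining coordinates. By (23) and dominated convergence, $J(P^{(n)})+I$ converges to $\mathcal J+I$ in the Hilbert–Schmidt norm. In particular, $\mathcal J+I$ is compact. The operator $\mathcal J$ is injective by the result quoted from [14]. Hence it is invertible by the Fredholm alternative. Put $C_6=2\|\mathcal J^{-1}\|_2$.

The sequences were arbitrary. So there are $n_1$ and $\delta_1\in(0,1]$ such that $\|J(P)-\mathcal J\|_2\le1/C_6$ for every ordered orthonormal eigenbasis $P$ of $A(\mathbf c)$, whenever $n\ge n_1$ and $\|\mathbf c-\mathbf q^n\|_2\le\delta_1$. For such $n$ and $\mathbf c$, inversion and integration along a segment give
$$\|J(P)^{-1}\|_2\le C_6,\qquad \|\mathbf c-\mathbf q^n\|_2\le C_6\|\boldsymbol\lambda(\mathbf c)-\boldsymbol\lambda(\mathbf q^n)\|_2. \tag{26}$$

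*Step 4: Conclusion.* Let $n\ge n_1$ and $\delta\le\delta_1/2$. By (3), Step 1 and (26), $\kappa_0\le2C_1C_6$. By (24) and (25), $\varepsilon_0\le C_3\delta+o(1)$ as $n\to\infty$. Since $\sigma\le C_5$, we can choose $\delta$ and $n_0$ so that $\alpha\le\frac12$. This proves (i).

By (15), we can also arrange that $\|\mathbf c^*-\mathbf c^0\|_2\le\delta_1/2$. Then (ii) follows from (25) and (26) with $\mathbf c=\mathbf c^*$.

Finally, $\gamma$ and $\varepsilon_0$ are bounded independently of $n$, and (14) gives $\operatorname{cond}_2(J_k)\le\chi\equiv2C_3C_6$. Conjugate gradients on the normal equations therefore satisfy the hypothesis of Theorem 3 with $L=2$ and $\theta=(\chi-1)/(\chi+1)$; see [15]. Part (iii) follows from Theorem 3, (15) and (26). □
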